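# Optimal Scan Time for 2D NMR Relaxometry over All Pulse Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the time needed to measure a T1-T2 spectrum to high accuracy on a given grid when every pulse sequence allowed by the Bloch equations may be used, adaptively or not. The answer is an explicit product over the grid points, and the constants depend only on the range of relaxation rates. The optimum is attained by a fixed family of multiple inversion sequences followed by a linear reconstruction. Every sampling schedule for the conventional Laplace experiment, including every compressive one, is slower by a factor of order at least $n_1^2$, where $n_1$ is the number of T1 values. For spectra not confined to a grid, we show that one conventional experiment can simulate all pulse sequences with polylogarithmic overhead in time. The scan time formula extends to T1-T2-diffusion spectra with ideal gradients.

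**Keywords:** Fredholm integral; nuclear magnetic resonance; Bloch equations; optimal design; minimax estimation; Blaschke product

## 1. Introduction

We study how much two-dimensional (2D) relaxometry by nuclear magnetic resonance (NMR) can be accelerated. The unknown is the joint distribution $F$ of the rates $x=1/\mathrm{T1}$ and $y=1/\mathrm{T2}$ in a sample. The conventional experiment saturates the magnetization, waits for a time $\tau_1$, and records an echo at time $\tau_2$. This gives noisy values of the Fredholm integral

$$M(\tau_1,\tau_2)=\iint (1-e^{-x\tau_1})\,e^{-y\tau_2}\,dF(x,y).\tag{1.1}$$

Usually $F$ is discretized as a nonnegative matrix on a grid of rates $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$, and (1.1) is inverted as in [20].

The acquisition is slow. Cloninger, Czaja, Bai, and Basser [5] proposed shortening it by measuring a random subset of the pairs $(\tau_1,\tau_2)$ and applying matrix completion. They also noted that several preparations (saturation, inversion recovery, driven equilibrium) could be used, and they pointed to 3D correlation maps as the next goal. This leads to a broader question. The kernel in (1.1) is chosen by the experimenter, and each pulse sequence produces a different one. If we may choose the sequence, the sampling times, and the reconstruction, how short can the scan be?

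To state the answer, let

$$\Delta_i=\prod_{k\ne i}\frac{|x_i-x_k|}{x_i+x_k},\qquad \Lambda_j=\prod_{l\ne j}\frac{|y_j-y_l|}{y_j+y_l}.\tag{1.2}$$

We prove that, for a sufficiently long scan of duration $T$ at noise level $\sigma$, the least possible mean squared error for the entry $F_{ij}$ is of order

$$\Big(1+\frac{n_2}{n_1}\Big)\frac{\sigma^2}{T\,\Delta_i^2\Lambda_j^2}.\tag{1.3}$$

If only the kernel (1.1) is used, the least error is larger by a factor of order $n_1^2$.

The gain has a simple explanation. A recovery period interrupted by about $n_1$ inversion pulses produces an alternating sum of about $n_1$ conventional signals, with the noise and duration of a single shot. The harder part is to show that no other sequence does better. For this we continue the Bloch equations to complex rates and use an energy inequality that holds for every choice of pulses.

The exponential ill-conditioning of the fixed Laplace kernel is classical [12, 3, 7]. The products (1.2) are familiar from Müntz approximation and the moment method in control theory [4, 8]. Since the introduction of fingerprinting [11], general sequences have been optimized numerically for estimating a few relaxation parameters [1, 2, 10]. Cramér–Rao bounds have also been used to compare particular experiments on multicomponent models [9]. Multiple inversions are an established way to null unwanted T1 values [6, 17]. What is new here is a lower bound for spectra that covers all pulse sequences, together with a protocol that matches it on every grid. We know of no earlier result of this kind.

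Section 2 defines the model, states the central theorem, and derives its lower bound from a key lemma. Section 3 analyzes conventional sampling. Section 4 gives the optimal algorithm. Section 5 treats spectra without a grid and diffusion as a third dimension. Appendix A proves the key lemma.

## 2. Scan time over all pulse sequences

### 2.1. Background for the Bloch equations

Fix $0<a<b$, and assume that all rates lie in $[a,b]$. Put $\gamma=(b-a)/(b+a)$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $b$, and $\asymp$ denotes equality up to such constants.

Let $e_z=(0,0,1)'$. The magnetization $m(t;x,y)$ of a component with rates $(x,y)$ satisfies

$$\dot m=A(t)m-\operatorname{diag}(y,y,x)\,m+x\,e_z,\qquad m(0)=e_z.\tag{2.1}$$

**Definition 2.1.** A *pulse sequence* on $[0,T]$ consists of an integrable function $A(t)$ with values in the real skew-symmetric $3\times3$ matrices, and finitely many instantaneous pulses $m\mapsto Qm$, where each $Q$ is a real matrix with $\|Q\|\le1$.

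This includes shaped pulses, hard rotations, spoiling (projection onto $e_z$), and saturation ($Q=0$).

Let $m_\perp$ denote the first two coordinates of $m$. For a signed measure $F$, the signal and the recorded data are

$$M_F(t)=\iint m_\perp(t;x,y)\,dF(x,y),\qquad dY(t)=M_F(t)\,dt+\sigma\,dW(t),\tag{2.2}$$

where $W$ is a standard planar Brownian motion.

**Definition 2.2.** A *protocol* of duration $T$ divides $[0,T]$ into finitely many intervals. It chooses the pulse sequence on each interval as a measurable function of the earlier data and of an independent random variable.

A *conventional shot* saturates, waits for a time $\tau_1$, rotates by $90^\circ$, and records for a time $\tau_2$, with $A=0$ throughout. A protocol is *conventional* if every sequence it can produce is a succession of such shots.

A conventional shot records $M(\tau_1,t)$ from (1.1) for all $0\le t\le\tau_2$, as an ideal Carr–Purcell–Meiboom–Gill (CPMG) echo train does. Conventional protocols therefore cover every deterministic, random, or adaptive way of sampling (1.1).

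### 2.2. Minimax estimation applied to NMR

Fix distinct $x_1,\dots,x_{n_1}$ and distinct $y_1,\dots,y_{n_2}$ in $[a,b]$. We identify matrices with measures on this grid, and write

$$N=n_1+n_2,\qquad S=\sum_{i,j}(\Delta_i\Lambda_j)^{-1}.$$

**Definition 2.3.** The minimax risk of the entry $(i,j)$ is

$$R_{ij}(T)=\inf\ \sup_F\ \mathbb E\,(\widehat F_{ij}-F_{ij})^2 .$$

The supremum is over nonnegative matrices of total mass at most $1$. The infimum is over all protocols of duration $T$ and all estimators. Restricting to conventional protocols defines $R^{\rm conv}_{ij}(T)$.

Our central theorem determines this risk.

**Theorem 2.4.** *Let $T\ge Cn_1N(n_1+\sigma^2S^2)$. Then, for all $i$ and $j$,*

$$R_{ij}(T)\asymp\frac{N}{n_1}\cdot\frac{\sigma^2}{T\,\Delta_i^2\Lambda_j^2}.$$

*One nonadaptive protocol, with a linear unbiased estimator, attains the upper bound for all entries simultaneously.*

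**Theorem 2.5.** *Under the same hypothesis,*

$$R^{\rm conv}_{ij}(T)\asymp n_1N\cdot\frac{\sigma^2}{T\,\Delta_i^2\Lambda_j^2}\asymp n_1^2\,R_{ij}(T).$$

The hypothesis on $T$ leaves time for one cycle of shots. It also says that the standard errors in Theorem 2.5 sum to less than the mass bound, so that the grid is actually resolved.

The proofs use the Blaschke product of $n$ distinct points $x_k\in[a,b]$, together with a fixed weight:

$$B(\zeta)=\prod_{k=1}^n\frac{x_k-\zeta}{x_k+\zeta},\qquad h(\zeta)=\frac{\zeta}{(1+\zeta)^6}.$$

We have $|B|=1$ on the imaginary axis, $|B|\le\gamma^n$ on $[a,b]$, and $|B'(x_k)|=\Delta_k/(2x_k)$. Also,

$$|B(\zeta)|^{-1}=|B(-\zeta)|\le\Big(\frac{a+\lambda}{a-\lambda}\Big)^n\le e^{4n\lambda/a}\qquad\text{if }\operatorname{Re}\zeta=\lambda\in[0,a/2].\tag{2.3}$$

Let $B_1$ and $B_2$ be the products for the two axes of the grid, and define

$$\alpha_i=\frac{h(x_i)}{B_1'(x_i)},\qquad \beta_j=\frac{h(y_j)}{B_2'(y_j)},\qquad G_{ij}=\alpha_i\beta_j.\tag{2.4}$$

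Then $|G_{ij}|\asymp(\Delta_i\Lambda_j)^{-1}$. Let $0\le\lambda\le a/2$. If $f$ is analytic and $O(1+|\zeta|)$ on $\operatorname{Re}\zeta\ge\lambda$, the residue theorem gives

$$\sum_k\alpha_kf(x_k)=-\frac1{2\pi}\int_{\mathbb R}\frac{fh}{B_1}(\lambda+\mathrm i\xi)\,d\xi,\tag{2.5}$$

and likewise for $\beta$.

The entries of $G$ are exponentially large. The key lemma says that no sequence can draw a large signal from it.

**Lemma 2.6.** *For every pulse sequence,*

$$\int_0^T|M_G(t)|^2\,dt\le C\,\frac{n_1}{N}\,(T+N).$$

*This remains true if the pulses $Q$ are complex matrices with $\|Q\|\le1$.*

We defer the proof to Appendix A.

**Proof of the lower bound in Theorem 2.4.** We use Le Cam's two-point method [18]. Suppose that $\int_0^T|M_G|^2\le\mathcal E$ for every sequence the protocol can produce. Set

$$\varepsilon^2=\frac{\sigma^2}{4\mathcal E},\qquad F^\pm=\varepsilon(|G|\pm G),$$

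with absolute values taken entrywise. These matrices are nonnegative and have mass at most $C\varepsilon S$. They are therefore admissible if $\mathcal E\ge C\sigma^2S^2$.

Given the past, the data on each interval of the protocol is a Gaussian shift. By the chain rule, the Kullback–Leibler divergence between the two data laws is

$$\frac1{2\sigma^2}\,\mathbb E_{F^+}\int_0^T|2\varepsilon M_G(t)|^2dt\le\frac12 .$$

By Pinsker's inequality, the laws have a common part of mass at least $1/2$. For any estimate, the average of its two squared errors is at least $\varepsilon^2G_{ij}^2$. Hence

$$\max_\pm\ \mathbb E_{F^\pm}(\widehat F_{ij}-F^\pm_{ij})^2\ge\frac{\sigma^2G_{ij}^2}{8\mathcal E}.\tag{2.6}$$

Lemma 2.6 permits $\mathcal E=CTn_1/N$, and the hypothesis on $T$ gives admissibility. ∎

The upper bound is proved in section 4.

**Remark 1.** The matrices $F^\pm$ have rank at most $2$, so a low-rank assumption does not lower the bound. Spatially varying fields do not lower it either. If the sequence depends on position in a homogeneous sample and the signal is averaged over position, Lemma 2.6 still holds by convexity.

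**Remark 2.** Since $\Delta_i\Lambda_j\le\gamma^{N-2}$, the scan time is exponential in $N$ for every protocol. Taking $n_1=1$ shows that CPMG is optimal, up to a constant, for pure T2 spectra. Taking $n_2=1$ shows that saturation recovery is far from optimal for pure T1 spectra.

## 3. Sampling considerations

We need two facts about exponential sums. The first shows that shots of length $O(N)$ suffice. The second shows that the relevant signals are spread over the whole shot. Unmarked norms are taken on $(0,\infty)$.

### 3.1. Exponential sums in finite time

The following inequalities are of classical type [4]. We prove them to make the uniformity in the grid explicit.

**Lemma 3.1.** *Let $p(t)=\sum_{k=1}^nc_ke^{-x_kt}$ with distinct $x_k\in[a,b]$. There is $t_*=Cn$, independent of $p$, such that*

1. $\|e^{\lambda t}p\|_2\le e^{4n\lambda/a}\|p\|_2$ *for* $0\le\lambda\le a/2$;
2. $\|p\|_\infty\le\sqrt{2bn}\,\|p\|_2$ *and* $\|p'\|_2\le2bn\|p\|_2$;
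3. $\|p\|_{L^q(t_*,\infty)}\le\frac14\|p\|_q$ *for* $q=1,2$;
4. $\|p\|_2\le4\|p(0)-p\|_{L^2(0,2t_*)}$.

**Proof.** Let $\tilde p$ be the Laplace transform of $p$. The rational function $\tilde p/B$ belongs to the Hardy space $H^2$ of the left half-plane. Its $L^2$ norm on $\operatorname{Re}\zeta=-\lambda$ is thus at most its norm on the imaginary axis. Part 1 follows from (2.3) and Plancherel's theorem.

Let $f_1,\dots,f_n$ be the Gram–Schmidt orthonormalization of the exponentials. In this basis differentiation is triangular, with diagonal entries $-x_k$. Since

$$\langle f_k',f_l\rangle+\langle f_k,f_l'\rangle=-f_k(0)f_l(0),$$

we get $f_k(0)^2=2x_k$, and every entry of the differentiation matrix has modulus at most $2b$. This bounds $\|p'\|_2$ and $|p(0)|$. Applying the latter bound to translates of $p$ completes part 2.

Part 1 with $\lambda=a/2$ bounds both tails in part 3 by $Ce^{2n-at_*/2}\|p\|_2$. Moreover, $\|p\|_2^2\le\|p\|_\infty\|p\|_1$ gives $\|p\|_2\le\sqrt{2bn}\|p\|_1$. This proves part 3.

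Finally, let $d=\|p(0)-p\|_{L^2(0,2t_*)}$. The interval $(t_*,2t_*)$ gives $|p(0)|\sqrt{t_*}\le d+\frac14\|p\|_2$. Therefore

$$\|p\|_2\le d+|p(0)|\sqrt{t_*}+\tfrac14\|p\|_2\le2d+\tfrac12\|p\|_2.\qquad∎$$

Write $t_1=Cn_1$ and $t_2=Cn_2$ for the values of $t_*$ on the two axes. Part 3 and the Hahn–Banach theorem give the following consequence.

**Corollary 3.2.** *Let $\psi\in L^q(0,\infty)$ be real, with $q=2$ or $q=\infty$. There is a real function on $(0,t_*)$, of $L^q$ norm at most $2\|\psi\|_q$, with the same integrals as $\psi$ against all the $e^{-x_kt}$.*

The function with Laplace transform $B_2(\zeta)/\big(B_2'(y_j)(\zeta-y_j)\big)$ has $L^2$ norm $\sqrt{2y_j}/\Lambda_j$. Thus there are filters $\chi_j$ with

$$\int_0^{t_2}\chi_j(t)e^{-y_lt}dt=\delta_{jl},\qquad\|\chi_j\|_{L^2(0,t_2)}\le C/\Lambda_j.\tag{3.1}$$

For a real matrix $g$, put $\hat g(s,t)=\sum g_{kl}e^{-x_ks-y_lt}$. Using (3.1) on both axes gives

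$$|g_{ij}|\le C\,\|\hat g\|_2/(\Delta_i\Lambda_j).\tag{3.2}$$

### 3.2. Dispersion

On the imaginary axis $B(\mathrm i\xi)=e^{-\mathrm i\varphi(\xi)}$, where $\varphi(\xi)=2\sum_k\arctan(\xi/x_k)$. The weight $h$ vanishes at the only inflection point of $\varphi$. Szehr and Zarouf [16] use the same device for powers of a Blaschke factor in the disk.

**Lemma 3.3.** *Suppose that $|H(\xi)|\le|\xi|(1+|\xi|)^{-6}$ and $|H'(\xi)|\le(1+|\xi|)^{-5}$. Then, for $t\ge0$,*

$$\Big|\int_{\mathbb R}e^{\pm\mathrm i(\varphi(\xi)-t\xi)}H(\xi)\,d\xi\Big|^2\le\frac Cn\min\Big(1,\frac{1+t}n\Big).$$

**Proof.** We use van der Corput's lemma [15, Chapter VIII]. Suppose that a real phase $\phi$ on an interval satisfies either $|\phi''|\ge\mu^2$, or $|\phi'|\ge\mu$ with $\phi'$ monotone. Then on that interval

$$\Big|\int e^{\mathrm i\phi}H\Big|\le C\mu^{-1}\Big(\sup|H|+\int|H'|\Big).$$

Split the line into the intervals $\pm[\rho,2\rho]$, with $\rho\in2^{\mathbb Z}$. On each of them $\varphi'$ is monotone, and

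$$\varphi'\asymp\frac n{(1+\rho)^2},\qquad|\varphi''|\asymp\frac{n\rho}{(1+\rho)^4},\qquad\sup|H|+\int|H'|\le\frac{C\rho}{(1+\rho)^5}.$$

The second derivative test bounds each piece by $Cn^{-1/2}\rho^{1/2}(1+\rho)^{-3}$. These bounds sum to at most $Cn^{-1/2}$.

Now let $\rho_0=c\sqrt{n/(1+t)}$ with $c$ small. If $\rho_0<1$, the bound just proved suffices. Otherwise $\varphi'\ge2t$ on the pieces with $\rho\le\rho_0$, and the first derivative test bounds their sum by $C/n$. The remaining pieces contribute at most $Cn^{-1/2}\rho_0^{-5/2}\le C\sqrt{1+t}/n$. ∎

### 3.3. Conventional sampling comparison

**Lemma 3.4.** *For $T\ge Cn_1^2N$, there is a nonadaptive conventional protocol, with $O(n_1^2)$ distinct delays, such that every real matrix $g$ satisfies*

$$\int_0^T|M_g(t)|^2dt\ge\frac{cT}{n_1N}\|\hat g\|_2^2 .$$

**Proof.** Let $v(\tau)=(1-e^{-x_k\tau})_k$. By Carathéodory's theorem, the average of $v(\tau)v(\tau)'$ over $[0,2t_1]$ is a convex combination $\sum_\nu p_\nu v(s_\nu)v(s_\nu)'$ with at most $2n_1^2$ terms and $s_\nu\in[0,2t_1]$.

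Let $K=cT/N$. Repeat the shot with delay $s_\nu$ and recording time $t_2$ exactly $\lceil p_\nu K\rceil$ times. This takes time at most $CN(K+2n_1^2)\le T$. The signal energy is at least

$$\frac K{2t_1}\int_0^{t_2}\!\!\int_0^{2t_1}|\hat g(0,t)-\hat g(s,t)|^2\,ds\,dt.$$

Apply part 4 of Lemma 3.1 in $s$ and part 3 in $t$. ∎

**Proof of Theorem 2.5.** For the protocol of Lemma 3.4, the least squares estimate of $F_{ij}$ is unbiased, with variance

$$\sigma^2\sup_{g\ne0}\frac{g_{ij}^2}{\int_0^T|M_g|^2}.$$

The upper bound follows from (3.2).

For the lower bound, let $\hat\alpha(t)=\sum\alpha_ke^{-x_kt}$ and $\hat\beta(t)=\sum\beta_le^{-y_lt}$. Formula (2.5) with $\lambda=0$ writes these as oscillatory integrals. Lemma 3.3 and Plancherel's theorem give

$$|\hat\alpha(t)|^2\le\frac C{n_1}\min\Big(1,\frac{1+t}{n_1}\Big),\qquad\|\hat\beta\|_\infty^2\le\frac C{n_2},\qquad\|\hat\beta\|_2\le C.$$

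The energy of $M_G$ in one conventional shot is therefore

$$|\hat\alpha(0)-\hat\alpha(\tau_1)|^2\int_0^{\tau_2}|\hat\beta|^2\le\frac C{n_1}\min\Big(1,\frac{1+\tau_1}{n_1}\Big)\min\Big(1,\frac{\tau_2}{n_2}\Big).$$

The product of the two minima is at most $\tau_2/n_2$, and also at most $(\tau_1+\tau_2)/n_1$. Hence it is at most $2(\tau_1+\tau_2)/N$. Summing over shots, we may take $\mathcal E=CT/(n_1N)$ in (2.6). The hypothesis on $T$ again gives admissibility. ∎

The same lower bound holds for the inversion recovery kernel $1-2e^{-x\tau_1}$, even if the return to equilibrium is counted as free. One only replaces $\hat\alpha(\tau_1)$ by $2\hat\alpha(\tau_1)$.

## 4. Algorithm

Let $\omega:[0,t_1]\to\{\pm1\}$ have finitely many sign changes. A *coded shot* saturates at time $0$ and applies a $180^\circ$ pulse at time $t_1-s$ for each sign change $s$. At time $t_1$ it rotates by $\pm90^\circ$, according to the sign of $\omega$ near $0$. It then records for a time $t_2$. By (2.1), its signal is

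$$\sum_{k,l}F_{kl}\,v_k(\omega)\,e^{-y_lt},\qquad v_k(\omega)=x_k\int_0^{t_1}\omega(s)e^{-x_ks}ds.\tag{4.1}$$

Let $\mathcal V=\{v(\omega):\|\omega\|_\infty\le1\}$, where $\omega$ may now take any values in $[-1,1]$. This is a compact, convex, symmetric subset of $\mathbb R^{n_1}$.

**Lemma 4.1.** *Every nonzero $v\in\mathcal V$ has a multiple $\rho v$, with $\rho\ge1$, that is produced by a coded shot with at most $n_1-1$ inversions.*

**Proof.** Scale $v$ to a boundary point $v(\omega)$ of $\mathcal V$, and let $d\ne0$ be a supporting functional there. Then $\omega$ maximizes $\int\omega p$, where $p(s)=\sum d_kx_ke^{-x_ks}$. So $\omega=\operatorname{sign}p$ almost everywhere. By Rolle's theorem, $p$ has at most $n_1-1$ zeros. ∎

**Lemma 4.2.** *There are $v^1,\dots,v^{2n_1}\in\mathcal V$ and positive weights $p_\nu$ summing to $1$ such that each coordinate vector of $\mathbb R^{n_1}$ can be written as*

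$$e_i=\sum_\nu c_{i\nu}v^\nu,\qquad|c_{i\nu}|\le\frac{Cp_\nu}{\sqrt{n_1}\,\Delta_i}.\tag{4.2}$$

**Proof.** Put $x_0=(a+b)/2$, $q(\zeta)=x_0/(x_0-\zeta)$, and $\theta_i=1-x_i/x_0$. Then $|\theta_i|\le\gamma$. On the imaginary axis we have $|q|\le1$, $|q'|\le C$, and

$$\frac{x_0}{x_i-\zeta}=\sum_{\nu\ge0}\theta_i^\nu q(\zeta)^{\nu+1}.$$

For $\nu\ge0$, define

$$\psi_\nu(s)=\frac1{2\pi}\int e^{\mathrm i\xi s}(B_1hq^{\nu+1})(\mathrm i\xi)\,d\xi,\qquad u^\nu_k=x_k\int_0^\infty\psi_\nu(s)e^{-x_ks}ds .$$

The functions $\psi_\nu$ are real. Lemma 3.3 gives $\|\psi_\nu\|_\infty\le C(\nu+1)n_1^{-1/2}$. By Corollary 3.2,

$$u^\nu\in C(\nu+1)n_1^{-1/2}\,\mathcal V.$$

The function $x_0B_1(\zeta)h(\zeta)/(x_i-\zeta)$ lies in $H^2$ of the right half-plane, so it is the Laplace transform of $\sum_\nu\theta_i^\nu\psi_\nu$. Evaluating it at the grid points gives

$$\sum_{\nu\ge0}\theta_i^\nu u^\nu=-x_0x_ih(x_i)B_1'(x_i)\,e_i .$$

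The scalar on the right has modulus $\asymp\Delta_i$.

As the first $n_1$ vectors, take the rescaled $u^\nu$ for $0\le\nu<n_1$, with weights $(\nu+1)\gamma^\nu$. For each $i$, the tail $\sum_{\nu\ge n_1}\theta_i^\nu u^\nu$ lies in $Cn_1\gamma^{n_1}n_1^{-1/2}\mathcal V$. As the other $n_1$ vectors, take these rescaled tails, each with weight $n_1\gamma^{n_1}$. The sum of all the weights lies between $1$ and $C$, so normalizing it proves (4.2). ∎

The algorithm has three steps.

1. *Construct the codes.* Take the vectors of Lemma 4.2, omitting any that vanish. Use Lemma 4.1 to find coded shots producing $\rho_\nu v^\nu$, with $\rho_\nu\ge1$. This step depends only on the grid.

2. *Acquire the data.* With $K=cT/N$, run shot $\nu$ exactly $\lceil p_\nu K\rceil$ times.

3. *Invert.* Integrate each echo train against the filter $\chi_j$ of (3.1). Average over the repetitions of shot $\nu$ and divide by $\rho_\nu$, obtaining $Y_{\nu j}$. Return
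$$\widehat F_{ij}=\sum_\nu c_{i\nu}Y_{\nu j}.$$

**Proof of the upper bound in Theorem 2.4.** The acquisition takes time at most $CN(K+2n_1)\le T$. By (3.1) and (4.1),

$$\mathbb EY_{\nu j}=\sum_kv_k^\nu F_{kj},\qquad\operatorname{Var}Y_{\nu j}\le\frac{C\sigma^2}{\Lambda_j^2\,p_\nu K}.$$

For fixed $j$, these variables are independent. By (4.2), $\widehat F_{ij}$ is unbiased, and

$$\operatorname{Var}\widehat F_{ij}\le\frac{C\sigma^2}{n_1\Delta_i^2\Lambda_j^2K}\sum_\nu p_\nu\le C\,\frac N{n_1}\cdot\frac{\sigma^2}{T\Delta_i^2\Lambda_j^2}.\qquad∎$$

## 5. Further results

### 5.1. Spectra without a grid

In practice one often regularizes a spectrum that is too fine to resolve, or assumes sparsity, smoothness, or low rank. The next theorem limits what sequence design can gain in all these settings.

**Theorem 5.1.** *Let $T\ge1$, $0<\varepsilon<1$, and $L=\log\big(e+T/(\sigma\varepsilon)^2\big)$. There is one nonadaptive conventional protocol, of duration at most $CL^6T$ and with $O(L^2)$ distinct delays, that has the following property.*

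*For every protocol of duration $T$, a randomized procedure that does not know $F$ converts the conventional data into data within total variation distance $\varepsilon$ of that protocol's data. This holds for all nonnegative measures $F$ on $[a,b]^2$ of mass at most $1$.*

In particular, for every class of spectra and every loss with values in $[0,1]$, the longer conventional scan matches the risk of any protocol to within $\varepsilon$.

**Proof.** Let $n=\lceil CL\rceil$, and use any $n$ distinct points of $[a,b]$ on both axes. Put $\kappa=a/(4n)$ and $\lambda=a/(8n)$.

*Reduction to the grid.* Define

$$\ell_k(x)=\frac{B(x)h(x_k)}{h(x)B'(x_k)(x-x_k)}.$$

For $f$ analytic on $\operatorname{Re}\zeta\ge\lambda$, let $\|f\|_*$ be the supremum of $|f(\zeta)|/(1+|\zeta|)$ there. For $x\in[a,b]$, the difference $f(x)-\sum_k\ell_k(x)f(x_k)$ is the sum of the residues in that half-plane of

$$\frac{B(x)}{h(x)}\cdot\frac{f(\zeta)h(\zeta)}{B(\zeta)(\zeta-x)}.$$

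Integrating over $\operatorname{Re}\zeta=\lambda$ and using (2.3) bounds this difference by $C\gamma^n\|f\|_*$. In particular, $|\sum_k\ell_k(x)f(x_k)|\le C\|f\|_*$.

By (A.2), $|m(t;x,y)|\le|x|/\lambda$ when both real parts are at least $\lambda$. Set $F^\#_{kl}=\iint\ell_k(x)\ell_l(y)\,dF$. Interpolating one variable at a time gives

$$|M_F(t)-M_{F^\#}(t)|\le Cn\gamma^n$$

for every pulse sequence. By the chain rule and Pinsker's inequality, replacing $F$ by the real matrix $F^\#$ changes the data law of any protocol of duration at most $Cn^6T$ by at most

$$Cn^4\gamma^n\sqrt T/\sigma\le\varepsilon/2$$

in total variation. It remains to give an exact simulation for real matrices on the grid.

*Comparison of signal energies.* For a real matrix $g$, let

$$r(x,y)=(1+x/n)^2(1+y/n),\qquad f(x,y)=\sum_{k,l}\frac{r(x_k,y_l)\,g_{kl}}{(x_k-x)(y_l-y)}.$$

On the lines $x=\kappa+\lambda+\mathrm i\xi$ and $y=\lambda+\mathrm i\eta$, the function $f$ is the Fourier transform of

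$$e^{(\kappa+\lambda)s+\lambda t}\,(1-\partial_s/n)^2(1-\partial_t/n)\,\hat g(s,t),\qquad s,t>0.$$

Parts 1 and 2 of Lemma 3.1 bound its $L^2$ norm by $C\|\hat g\|_2$.

Write $m=xw$ as in Appendix A, and let $V=xf/r$. Cauchy's formula gives

$$\sum_{k,l} g_{kl}\,m(t;x_k,y_l)=\frac1{4\pi^2}\iint wV\,d\xi\,d\eta,\qquad|V|\le\frac{Cn|f|}{1+|\xi-\eta|/n}.$$

Estimate (A.3) and the Cauchy–Schwarz inequality in $\xi-\eta$ now yield

$$|M_g(t)|\le C\sqrt n\cdot n\cdot\sqrt n\,\|\hat g\|_2=Cn^2\|\hat g\|_2.$$

Take the protocol of Lemma 3.4 with duration $Cn^6T$. For every $g$, its signal energy is at least that of any pulse sequence of duration $T$. Equivalently, its Fisher information matrix $J$ dominates that of every such sequence.

*Simulation.* We split Gaussian information sequentially; a related argument is used for adaptive composition in differential privacy [14]. Regard $g$ as a vector. The conventional data supplies a statistic $Z\sim\mathcal N(Jg,J)$.

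Suppose that the first interval of the given protocol has information matrix $J_1\preceq J$. Consider its data $Y_1$ together with an independent vector $Z_1\sim\mathcal N((J-J_1)g,\,J-J_1)$. The sum of $Z_1$ and the linear sufficient statistic of $Y_1$ is sufficient for this pair, and it has law $\mathcal N(Jg,J)$. We can therefore generate $(Y_1,Z_1)$ from $Z$ by a conditional law that does not involve $g$.

Give $Y_1$ to the protocol, and repeat with $Z_1$ and $J-J_1$. The remaining matrix stays positive semidefinite, because $J$ dominates the total information of every sequence the protocol can choose. The simulated data has exactly the required law. ∎

We do not claim that the exponent $6$ is optimal.

### 5.2. Diffusion as a third dimension

Suppose that each component also has a diffusion coefficient $D$, from a grid of distinct positive values $D_1,\dots,D_{n_3}$. Define $\Gamma_l$ for this grid as in (1.2).

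We model an ideal refocused gradient pair as the instantaneous pulse $\operatorname{diag}(z,z,1)$, where $z=e^{-\mu D}$ and the experimenter chooses $\mu\ge0$. Add these pulses to Definition 2.1, and define $R_{ijl}(T)$ as before.

**Theorem 5.2.** *For all $T$ beyond a threshold depending on the grids and on $\sigma$,*

$$R_{ijl}(T)\asymp\frac N{n_1}\cdot\frac{\sigma^2}{T\,\Delta_i^2\Lambda_j^2\Gamma_l^2}.$$

*The implied constants do not depend on the diffusion grid.*

**Proof.** Let $B_\circ$ be the Blaschke product of the points $D_k$ with $k\ne l$. By the residue theorem, there are real numbers $d_k$, with $d_l=1$, such that

$$\sum_kd_kf(D_k)=\int f(\mathrm i\xi)\,\frac{B_\circ(D_l)}{B_\circ(\mathrm i\xi)}\,\frac{D_l\,d\xi}{\pi(D_l^2+\xi^2)}$$

for all $f$ bounded and analytic on the closed right half-plane. The complex measure on the right has total variation $\Gamma_l$.

For imaginary $D$, the gradient pulses are complex contractions. Lemma 2.6 and Minkowski's inequality therefore bound the signal energy of $G\otimes d$ by $C\Gamma_l^2(T+N)n_1/N$. Its $(i,j,l)$ entry is $G_{ij}$, so the argument for (2.6) gives the lower bound.

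For the upper bound, let $z_k=e^{-\mu D_k}$. As $\mu\to0$, the modulus at $z_l$ of

$$\prod_{k\ne l}\frac{z-z_k}{1-z_kz}$$

tends to $\Gamma_l$. Fix a small $\mu$, replace the reciprocal of the denominator by a long Taylor polynomial, and rescale. This gives a real polynomial $P$ with $|P|\le1$ on the unit circle, $P(z_k)=0$ for $k\ne l$, and $|P(z_l)|\ge\Gamma_l/2$.

We realize $P$ by the lattice recursion used for filter banks and Shinnar–Le Roux pulses [19, 13]. The Fejér–Riesz theorem gives a real polynomial $P_\circ$ with $|P|^2+|P_\circ|^2=1$ on the circle. If the vector $(P,P_\circ)$ has positive degree, its leading and constant coefficients are orthogonal. Rotate them onto the first and second axes, respectively, and divide the first component by $z$. This lowers the degree and preserves the identity on the circle.

By induction, rotations and gradient pulses can send $(1,0,0)'$ to $(P(z),0,P_\circ(z))'$. Insert this block after each $90^\circ$ pulse of section 4. The signal becomes that of the 2D spectrum $P(z_l)F_{\cdot\cdot l}$, and the variance bound of section 4 finishes the proof. ∎

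## 6. Conclusion

Within the Bloch model, we have found the order of the shortest scan that resolves a T1-T2 spectrum on a given grid. Changing the preparation gains a factor of order $n_1^2$ over the best sampling of the conventional data. No further sequence design or adaptivity gains more than a constant beyond that. Without a grid, the possible gain is at most polylogarithmic in the signal-to-noise ratio.

The analysis assumes white noise and components that do not exchange, and the optimal protocol uses exact pulses. Our constants depend on the range of rates and have not been optimized. The gain at the small grid sizes that current instruments can resolve therefore remains to be measured.

## Appendix A. Proof of Lemma 2.6

Extend the pulse sequence to negative times with $A=0$ and no pulses. Let $P(t,s;x,y)$ be the propagator of the homogeneous part of (2.1), including the pulses at times in $[s,t)$. It is entire in $(x,y)$, and $P(t,s)=P(t,r)P(r,s)$ for $s\le r\le t$.

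**Lemma A.1.** *For all complex $x,y,z$,*

$$P(t,s;x+z,y+z)=e^{-z(t-s)}P(t,s;x,y).$$

*If $\operatorname{Re}x>0$ and $\operatorname{Re}y>0$, then*

$$\|P(t,s)\|\le e^{-(t-s)\min(\operatorname{Re}x,\operatorname{Re}y)},\qquad\int_{-\infty}^t|P(t,s)e_z|^2ds\le\frac3{2\operatorname{Re}x}.\tag{A.1}$$

**Proof.** Adding $z$ to both rates subtracts $zI$ from the generator, which proves the identity. The norm bound holds because $A$ is skew-Hermitian and the pulses are contractions.

For the integral, fix $t$ and write $P=P(t,s)$. Between pulses,

$$\partial_s(PP^*)=2P\operatorname{diag}(\operatorname{Re}y,\operatorname{Re}y,\operatorname{Re}x)P^*\succeq2\operatorname{Re}x\,(Pe_z)(Pe_z)^*.$$

As $s$ increases past a pulse, $PP^*$ jumps upward, since $QQ^*\preceq I$. At $s=t$ it equals $I$. Integrate in $s$ and take the trace. ∎

For positive real parts, Duhamel's formula gives

$$m=xw,\qquad w(t;x,y)=\int_{-\infty}^tP(t,s;x,y)e_z\,ds,\qquad|w|\le\frac1{\min(\operatorname{Re}x,\operatorname{Re}y)}.\tag{A.2}$$

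The part $s<0$ of the integral accounts for the initial condition. The function $w$ is analytic in $(x,y)$.

Now fix $\kappa,\lambda>0$ and restrict to the lines

$$x=\kappa+\lambda+\mathrm i\xi,\qquad y=\lambda+\mathrm i\eta.$$

Write $\partial=\partial_\xi+\partial_\eta$. For a function $V(\xi,\eta)$, let $V_\delta(\eta)=V(\eta+\delta,\eta)$.

**Lemma A.2.** *Let $V$ be continuous and $O\big((1+|\xi|)^{-2}(1+|\eta|)^{-2}\big)$. Then*

$$\sup_t\Big|\iint wV\,d\xi\,d\eta\Big|\le\frac C{\sqrt\kappa}\int\|V_\delta\|_{L^2(\mathbb R)}\,d\delta,\tag{A.3}$$

$$\Big\|\iint(\partial w)V\,d\xi\,d\eta\Big\|_{L^2(0,T)}\le C\sqrt{\frac{T+1/\lambda}{\kappa\lambda}}\int\|V_\delta\|_{L^\infty(\mathbb R)}\,d\delta.\tag{A.4}$$

**Proof.** By Minkowski's inequality, it suffices to treat one value of $\delta=\xi-\eta$. Put

$$U(t,s)=P(t,s;\kappa+\lambda+\mathrm i\delta,\lambda),\qquad k(u)=\int e^{-\mathrm i\eta u}V_\delta(\eta)\,d\eta .$$

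Lemma A.1 gives $P(t,s;x,y)=e^{-\mathrm i\eta(t-s)}U(t,s)$ and $\|U(t,s)\|\le e^{-\lambda(t-s)}$. In particular, the integrals below converge absolutely.

The $\eta$ integral in (A.3) equals $\int_{-\infty}^tk(t-s)U(t,s)e_z\,ds$. Thus (A.3) follows from the Cauchy–Schwarz inequality, Plancherel's theorem, and (A.1).

Up to a factor $-\mathrm i$, the $\eta$ integral in (A.4) equals

$$I(t)=\int_{-\infty}^t(t-s)\,k(t-s)\,U(t,s)e_z\,ds.$$

Write $t-s=\int_s^tdr$ and split the propagator at $r$. This gives

$$I(t)=\int_{-\infty}^tU(t,r)Z_r(t)\,dr,\qquad Z_r(t)=\int_{-\infty}^rk(t-s)U(r,s)e_z\,ds .$$

For fixed $r$, the function $Z_r$ is the convolution of $k$ with a function whose squared $L^2$ norm is at most $3/(2\kappa)$, by (A.1). Therefore

$$\|Z_r\|_{L^2(\mathbb R)}^2\le C\|V_\delta\|_\infty^2/\kappa .$$

For $0\le t\le T$, the Cauchy–Schwarz inequality gives

$$|I(t)|^2\le\frac1\lambda\int_{-\infty}^te^{-\lambda(t-r)}|Z_r(t)|^2dr\le\frac1\lambda\int_{-\infty}^T\min(1,e^{\lambda r})\,|Z_r(t)|^2dr .$$

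Integrating in $t$ proves (A.4). ∎

To prove Lemma 2.6, choose

$$\kappa=\frac a{4n_1},\qquad\lambda=\frac a{4N}.$$

On the lines above, let

$$E=\frac1{B_1(x)B_2(y)},\qquad H=x\,h(x)h(y).$$

Since $\kappa+\lambda\le a/(2n_1)$ and $\lambda\le a/(4n_2)$, inequality (2.3) gives $|E|\le C$. Applying (2.5) in both variables, we obtain

$$\sum_{i,j}G_{ij}\,m(t;x_i,y_j)=\frac1{4\pi^2}\iint wHE\,d\xi\,d\eta.\tag{A.5}$$

The factor $E$ oscillates. Indeed, $\partial E=\mathrm i\Phi E$, where

$$\Phi=\sum_{k=1}^{n_1}\Big(\frac1{x_k-x}+\frac1{x_k+x}\Big)+\sum_{l=1}^{n_2}\Big(\frac1{y_l-y}+\frac1{y_l+y}\Big).$$

Every denominator has real part between $a/2$ and $2b$. Hence

$$\operatorname{Re}\Phi\asymp\frac{n_1}{1+\xi^2}+\frac{n_2}{1+\eta^2}\ge\frac N{(1+\xi^2)(1+\eta^2)},\qquad|\partial\Phi|\le C\operatorname{Re}\Phi.\tag{A.6}$$

Substitute $E=\partial E/(\mathrm i\Phi)$ in (A.5) and integrate by parts:

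$$\iint wHE=\mathrm i\iint(\partial w)V^{(1)}+\mathrm i\iint wV^{(0)},\qquad V^{(1)}=\frac{HE}\Phi,\quad V^{(0)}=E\,\partial\Big(\frac H\Phi\Big).$$

We have $|H|+|\partial H|\le C(1+|\xi|)^{-4}(1+|\eta|)^{-5}$. Together with (A.6), this gives

$$|V^{(0)}|+|V^{(1)}|\le\frac{C}{N(1+|\xi|)^{2}(1+|\eta|)^{3}}\le\frac C{N(1+|\xi-\eta|)^2(1+|\eta|)}.$$

Since $w$ and $\partial w$ are bounded, this decay also justifies the integration by parts.

The integrals on the right of (A.3) and (A.4) are now at most $C/N$. As $M_G$ is a projection of the left side of (A.5), we conclude that

$$\int_0^T|M_G(t)|^2dt\le\frac C{N^2}\Big(\frac T\kappa+\frac{T+1/\lambda}{\kappa\lambda}\Big)\le C\,\frac{n_1}N\,(T+N).\qquad∎$$
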